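# Curvature-Independent Regret from Bandit Feedback on Hadamard Manifolds: The Role of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers decentralized online optimization on Hadamard manifolds when each agent observes one value of its local loss per round. Known curvature-independent regret bounds need subgradients of horospherically convex (h-convex) losses, or access to entire loss functions. We show that under one-point feedback, curvature independence is decided by the network and not by the convexity class. For $n$ agents on a graph of diameter $\Delta$, with the usual curvature factor $\zeta$, the minimax regret is of order
$$\sqrt{T\,(\Delta+\zeta^3/n)}$$
once $T\ge\Delta\zeta^{O(1)}$. The upper bound covers all geodesically convex (g-convex) losses. The lower bound holds on every graph, for h-convex losses in hyperbolic space. They match up to a curvature-free factor, which is polynomial in the dimension and $\log T$ for constant curvature, and is $T^{o(1)}$ in fixed dimension in general. Thus a single agent cannot avoid curvature, while a network with $n\Delta\ge\zeta^3$ attains the Euclidean full-information rate up to this factor. The upper bound is information-theoretic.

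## I. Introduction

Decision variables in estimation, control and learning often lie in nonpositively curved spaces. Covariance matrices and hyperbolic embeddings of hierarchies are standard examples. When data arrive sequentially at many sites, one is led to decentralized online optimization on a Hadamard manifold [1]. The usual first-order guarantees contain the factor $\zeta=\sqrt\kappa D\coth(\sqrt\kappa D)$, where $-\kappa$ bounds the curvature from below and $D$ is the diameter of the domain [2].

Cai, Sahinoglu and Shahrampour [3] removed this factor for h-convex losses with subgradient feedback, and named bandit feedback as an open direction. Bandit feedback is the natural model when a decision can be evaluated only by applying it. We ask whether curvature independence survives when each agent sees one number per round.

Two kinds of fluctuation interact with curvature in this model. The first is estimation noise, which agents can average out. The second is the fluctuation of the global loss itself, which is common to all agents. The standard route to $\sqrt T$ bandit regret pays for both with the metric entropy of the domain. This entropy grows linearly in $\zeta$, so a factor $\sqrt\zeta$ remains however many agents there are. Full-information methods avoid that factor through proximal steps, but a proximal step cannot be computed from one value.

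We pay for the two fluctuations separately. Near the optimum, the common fluctuation is almost linear, so it can be cancelled from the measurements. Its remaining effect on the regret is almost a difference of two squared distances. We charge this effect to a smoothed Fréchet variance, whose range is of order $D^2$ at every curvature. The contributions are as follows.

- **Curvature-independent regret from one value per round.** For all g-convex losses, every agent has regret $\sqrt{T(\Delta+\zeta^3/n)}$, up to a curvature-free factor and a lower-order term (Theorem III.5). The network term contains no curvature, and the curvature term is divided by the number of agents.
- **A matching lower bound.** Both terms are necessary on every graph, even for h-convex losses (Theorem IV.1). The threshold for curvature independence is therefore $n\Delta\approx\zeta^3$.
- **An information inequality with two potentials.** The main tool bounds the regret of a block of rounds by the decrease of a combination of entropy and Fréchet variance (Lemma III.4).

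### A. Literature Review

**Curvature independence.** H-convexity was introduced in [4], and independently in [5]. It gives curvature-free regret for one learner [6] and for networks [3]. For g-convex losses, implicit updates achieve this for one learner [7]. Hu, Qiu and Xu [8] obtain it for networks, with nearly optimal dependence on the spectral gap, assuming that each agent sees its entire local loss. For deterministic first-order methods in high dimension, the factor $\zeta$ is unavoidable [9], [10].

**Bandit feedback.** To our knowledge, the best published rate for adversarial g-convex losses with one-point feedback is $O(T^{3/4})$, for one learner and with curvature-dependent constants [11]. The decentralized bound of [12] uses two values per round and also depends on curvature. In Euclidean space, Bubeck and Eldan [13] proved $\sqrt T$ regret, up to logarithmic and dimension factors, through minimax duality and the information ratio of [14]. We use their exploration theorem and follow their reduction to a Bayesian problem. Potentials other than entropy appear in this method in [15]. We also use barycentric spanners [16] and the blocking arguments of [17]. Hiding a point in the hyperbolic plane behind a noisy oracle is an idea of Hamilton and Moitra [18].

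## II. Preliminaries

Let $\mathcal M$ be a Hadamard manifold of dimension $m$, with distance $d$, closed balls $\mathbb B(x,r)$, and maps $\mathrm{Exp}$ and $\mathrm{Log}$. Write $\psi_y=\frac12d^2(\cdot,y)$. The symbols $c$, $C$ and $O(\cdot)$ refer to absolute constants.

### A. Problem Formulation

*1) Decentralized bandit optimization.* There are $n$ agents on a known connected undirected graph. Let $\Delta$ be its diameter, with $\Delta=1$ if $n=1$. The local losses $f_{i,t}:\mathcal X\to\mathbb R$ are fixed before play begins. In round $t$, agent $i$ chooses $x_{i,t}\in\mathcal X$, observes only $f_{i,t}(x_{i,t})$, and exchanges one message with each neighbor. With $f_t=\frac1n\sum_if_{i,t}$, its regret is
$$\mathrm{Reg}_i(T)=\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
The regret studied in [3] is the average of these quantities.

*2) Horospherical convexity.* A function is h-convex if it is supported from below at every point by a nonnegative multiple of a Busemann function plus a constant. We use only that $a\,d(\cdot,z)+b$ is h-convex for $a\ge0$, and that h-convex functions are g-convex [4].

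### B. Assumptions

**Assumption II.1 (Geometry).** The sectional curvature lies in $[-\kappa,0]$. The set $\mathcal X$ is compact and g-convex, with diameter at most $D$. We put $\zeta=\sqrt\kappa D\coth(\sqrt\kappa D)$, and $\zeta=1$ if $\kappa=0$.

**Assumption II.2 (Local losses).** Each $f_{i,t}$ is g-convex and $L$-Lipschitz on $\mathcal X$, and $|f_{i,t}|\le LD$.

Some bound on the values is necessary, since otherwise random additive constants would hide all information.

Until Section IV, the proofs use the following normalization. Multiply distances by $\zeta/D$ and losses by $\zeta/(LD)$. Then the curvature lies in $[-1,0]$, the diameter is at most $\zeta$, and the losses are $1$-Lipschitz and bounded by $\zeta$. We also assume $T\ge\max\{m,\zeta,T_0\}$ for a large constant $T_0$, and set
$$\delta=e^{-\log^2T}.$$
All random functions in Sections II and III take finitely many values.

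### C. Auxiliary Lemmas

**Lemma II.3 (Standard geometry [19]–[22]).**

1. The distance is jointly g-convex. We have $\nabla\psi_y(x)=-\mathrm{Log}_xy$. With $s=d(x,y)$, the Hessian of $\psi_y$ at $x$ has eigenvalues in $[1,\,1+\min\{s,s^2/3\}]$.
2. The weighted Fréchet mean $z$ of points $x_i$ in a closed g-convex set lies in that set. It satisfies $\sum_iw_i\mathrm{Log}_zx_i=0$, and $f(z)\le\sum_iw_if(x_i)$ for continuous g-convex $f$.
3. For $x,x'\in\mathbb B(z,r)$, we have $\|\mathrm{Log}_zx-\mathrm{Log}_zx'\|\le d(x,x')\le\frac{\sinh r}r\|\mathrm{Log}_zx-\mathrm{Log}_zx'\|$.
4. Volumes of balls lie between their Euclidean and hyperbolic values. For $0<t<1$, the map $x\mapsto\mathrm{Exp}_z((1-t)\mathrm{Log}_zx)$ has Jacobian at least $(1-t)^me^{-tm\,d(x,z)}$.
5. For finite g-convex functions on $\mathcal M$, the subdifferential of a finite sum is the sum of the subdifferentials.

**Lemma II.4 ([13, Theorem 1]).** Let $\mathcal C\subset\mathbb R^m$ be a convex body of diameter at most $1$, let $F\ge0$ be convex and $1$-Lipschitz on $\mathcal C$, and let $e>0$. There is a probability measure on $\mathcal C$ such that, for every convex $1$-Lipschitz $G$ with $\min G<-e$, the set
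$$\Big\{|F-G|>\frac{c\,\max\{e,F\}}{m^{7.5}\log(1+m/e)}\Big\}$$
has measure greater than $c/(m^3\log(1+m/e))$.

We use this in the following form. Let $F\ge\delta^2$ be fixed, let $G$ be random with $\min G\le0$, and let both be convex and $\delta^{-4}$-Lipschitz. Then some $v\in\mathcal C$ satisfies
$$\mathbb P\big(|G(v)-F(v)|\ge F(v)/P_1\big)\ge1/P_1,\qquad P_1=(m\log T)^{O(1)}.\tag{1}$$
Indeed, apply the lemma to $\delta^4(F-\delta^2)$ and $\delta^4(G-\delta^2)$ with $e=\delta^6/2$, and average over $G$. If $\mathcal C$ has empty interior, work in its affine hull.

**Lemma II.5.** Let $Y$ and $O$ be finitely valued. Let $p$ be the law of $O$, let $p_y$ be its law given $Y=y$, and put $H_y=\|\sqrt{p_y}-\sqrt p\|_2$. Then $\mathbb EH_Y^2$ is at most the mutual information $I(Y;O)$. Moreover, every scalar or vector statistic $S(O)$ satisfies
$$\big|\mathbb E[S\mid y]-\mathbb ES\big|\le H_y\Big(\sqrt{\mathbb E[|S|^2\mid y]}+\sqrt{\mathbb E|S|^2}\Big).\tag{2}$$

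*Proof.* We have $\mathrm{KL}(p_y\|p)\ge-2\log\sum\sqrt{p_yp}\ge H_y^2$. For (2), factor $p_y-p$ as a difference of squares and use Cauchy–Schwarz. ∎

## III. Algorithm and Main Results

### A. Distributed Riemannian Bandit Probing

Time is cut into blocks of $B=2\Delta$ rounds. Index the $N=nB$ agent–round pairs of a block by $j$. Write $\ell_j$ for their local losses and $f=\frac1N\sum_j\ell_j$. Each observed value is rounded, independently and without bias, to $b_j\in\{-\zeta,\zeta\}$. Put
$$\sigma^2=\frac{\zeta^2}N+\frac1\zeta .$$
In each block, the network executes one of two kinds of *probe*.

- In a *linear probe* at $(x_0,\dots,x_{m+1})$, each $j$ draws an independent uniform label $k_j$ and plays $x_{k_j}$. The outcome is the list of $m+2$ sums $\sum_{j:k_j=k}b_j$.
- In a *pair probe* at $(x,x')$, distinct indices $J,J'$ are drawn uniformly. Index $J'$ plays $x'$ and all others play $x$. The outcome is $(b_J,b_{J'})$.

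A linear probe estimates $\sum_k\beta_kf(x_k)$ by $\frac{m+2}N\sum_j\beta_{k_j}b_j$. Given the losses, this estimate is unbiased, with variance at most
$$(m+2)^2\sigma^2\max_k\beta_k^2.\tag{3}$$
A *probing rule* selects the next probe, possibly at random, from past outcomes. It is constructed in the proof of Theorem III.5.

> **Algorithm 1: Distributed Riemannian Bandit Probing**
>
> **Input:** a breadth-first spanning tree and a probing rule.
>
> 1. The root runs two copies of the rule, one on even blocks and one on odd blocks. It announces their first probes during block 1.
> 2. In each later block, the agents execute the announced probe.
> 3. During the following block, the outcome is summed up the tree in $\Delta$ rounds. The root then selects that copy's next probe and sends it down in $\Delta$ rounds.
> 4. Block 1 and a final incomplete block are played arbitrarily.

A message contains $O(m)$ integers or points.

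Against a comparator $y$, define the *charge* of a linear probe as $\frac1{m+2}\sum_kf(x_k)-f(y)$, and that of a pair probe as $\zeta$. For every agent, the expected regret against $y$ in a block is at most $B$ times the charge.

### B. Exploration of G-Convex Functions

We first transfer (1) to $\mathcal M$. Normal coordinates on a set of diameter $r$ distort convexity only at scale $r^3$. The Euclidean result can therefore locate a discrepancy to that accuracy, and we then iterate.

**Lemma III.1.** There is $P_0=(m\log T)^{O(1)}$, with $P_0\ge3$, such that the following holds. Let $\mathcal Y$ be compact and g-convex, with diameter at most $r\in[\delta^2,1]$. Let $f,g$ be g-convex and $1$-Lipschitz on $\mathcal Y$, where $f$ is fixed with $\delta^2\le f\le1$, and $g$ is random with $\min g\le0$. Then some nonempty compact g-convex $\mathcal Y'\subseteq\mathcal Y$ of diameter at most $P_0r^3$ satisfies
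$$\mathbb P\Big(\big|\min_{\mathcal Y'}g-\min_{\mathcal Y'}f\big|\ge\tfrac1{P_0}\min_{\mathcal Y'}f\Big)\ge\tfrac1{P_0}.$$

*Proof.* It suffices to treat $\max\{g,0\}$ in place of $g$. Fix $z_0\in\mathcal Y$, write $\mathrm{Log}=\mathrm{Log}_{z_0}$, and let $\mathcal C$ be the convex hull of $\mathrm{Log}\,\mathcal Y$. For $v\in\mathcal C$ and integers $j\ge0$, define
$$\hat f_j(v)=\inf_{\mathcal Y\cap\mathbb B(\mathrm{Exp}_{z_0}v,\,jr^3)}f,\qquad \check f_j(v)=\inf\Big\{\sum_iw_if(x_i):\Big\|\sum_iw_i\mathrm{Log}\,x_i-v\Big\|\le jr^3\Big\}.$$
The second infimum is over finite families $x_i\in\mathcal Y$ with probability weights $w_i$. Define $\hat g_j$ and $\check g_j$ likewise.

Let $z$ be the Fréchet mean of such a family. Integrating Lemma II.3(1) along the geodesic from $z_0$ to $z$, as in [21], gives $\|\mathrm{Log}\,z-\sum_iw_i\mathrm{Log}\,x_i\|\le r^3/3$. The additive distortion in Lemma II.3(3) is at most $2r^3/5$. Jensen's inequality therefore yields
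$$\hat f_{j+1}\le\check f_j\le\hat f_j,\qquad\hat g_{j+1}\le\check g_j\le\hat g_j.\tag{4}$$
For $j\ge1$, the formulas for $\check f_j$ and $\check g_j$ define convex functions of oscillation at most $r$ on the $r^3$-neighborhood of $\mathcal C$. They are thus $r^{-2}$-Lipschitz on $\mathcal C$.

Set $\theta=1/(5P_1)$. Take probability weights $\pi_j\propto(1+\theta)^{-|j-j_0|}$ on $1\le j<2j_0$, with $j_0=(m\log T)^{O(1)}$ large enough that $\pi_1\le\theta\delta^2$. Let $F=\sum_j\pi_j\check f_j$ and $G=\sum_j\pi_j\check g_j$. Shifting the index gives
$$\Big|\sum_j\pi_j\check f_{j\pm1}-F\Big|\le2\theta F.\tag{5}$$

Take $v$ from (1). If $|\hat g_j(v)-\hat f_j(v)|\le\theta\hat f_j(v)$ for all $1\le j\le2j_0$, then (4) and (5) give
$$(1-\theta)(1-2\theta)F(v)\le G(v)\le(1+\theta)(1+2\theta)F(v).$$
This is incompatible with the event in (1). Hence one index $j$ violates the bound with probability at least $1/(2j_0P_1)$. Take $\mathcal Y'=\mathcal Y\cap\mathbb B(\mathrm{Exp}_{z_0}v,jr^3)$, which is nonempty by (4). ∎

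**Lemma III.2 (Exploration).** There is $P=(m\log T)^{O(\log\log T)}$, with $P\ge m\log T$, such that the following holds. Let $f,g$ be g-convex and $\Lambda$-Lipschitz on $\mathcal X$, where $f$ is fixed with minimizer $o$, and $g$ is random with
$$\mathbb E[g(o)-\min g]\ge\varepsilon\ge\delta\Lambda.$$
Then there are $x\in\mathcal X\cap\mathbb B(o,1)$ and $a,p>0$ such that, with $\mathsf D(\ell)=\ell(x)-\ell(o)$,
$$pa\ge\frac\varepsilon{P\zeta},\qquad\mathbb P\Big(|\mathsf D(g-f)|\ge\frac{a+\mathsf D(f)}P\Big)\ge p.\tag{6}$$
In particular, $\mathbb E|\mathsf D(g-f)|\ge\varepsilon/(P^2\zeta)$. For constant curvature, one can take $P=(m\log T)^{O(1)}$.

*Proof.* Scale so that $\Lambda=1$, and let $W=g(o)-\min g\in[0,\zeta]$. Integrating the tail of $W$ gives $t\in[\varepsilon/2,\zeta]$ with $t\,\mathbb P(W\ge t)\ge\varepsilon/(2\log(2\zeta/\delta))$. Condition on $W\ge t$, and put
$$r_k=P_0^{-2^k},\qquad a=\frac{tr_0}{2\zeta},\qquad f_0=f-f(o)+a,\qquad g_0=g-g(o)+a.$$
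On $\mathcal Y_0=\mathcal X\cap\mathbb B(o,r_0/2)$ we have $a\le f_0\le1$, and convexity gives $\min g_0\le0$. Let $k_*=O(\log\log T)$ be the first $k$ with $r_k<\delta^2$. Since $T\ge\max\{m,\zeta,T_0\}$, we have $aP_0^{-k_*}\ge2\delta^2$.

For $k<k_*$, apply Lemma III.1 to $(\mathcal Y_k,f_k,g_k)$. It gives a set $\mathcal Y_{k+1}$ of diameter at most $P_0r_k^3\le r_{k+1}$. Let $s=\min_{\mathcal Y_{k+1}}f_k$. One of the following events has probability at least $1/(2P_0)$, and we condition on it.

- If $\min_{\mathcal Y_{k+1}}g_k\ge(1+1/P_0)s$, stop, and let $x$ minimize $f_k$ on $\mathcal Y_{k+1}$.
- If $\min_{\mathcal Y_{k+1}}g_k\le(1-1/P_0)s$, subtract $(1-1/P_0)s$ from both functions to obtain $f_{k+1}$ and $g_{k+1}$. On $\mathcal Y_{k+1}$, we then have $f_{k+1}\ge f_k/P_0$ and $\min g_{k+1}\le0$.

If we reach $k_*$, take any $x\in\mathcal Y_{k_*}$. There $g_{k_*}(x)\le r_{k_*}\le f_{k_*}(x)/2$.

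The difference $g_k-f_k$ never changes. So in all cases $|g_0(x)-f_0(x)|\ge f_0(x)/(2P_0^{k_*})$, with unconditional probability at least $p=\mathbb P(W\ge t)(2P_0)^{-k_*}$. This proves (6).

For constant curvature, use the Klein chart centered at $o$, in which geodesics are straight lines. In the hyperboloid model of curvature $-1$, the chart combination of points $x_i\in\mathcal Y_0$ with weights $w_i$ is the point $z\propto\sum_iw_ix_i/\cosh d(o,x_i)$. Projecting onto $T_z\mathcal M$ shows that $z$ is their Fréchet mean with weights proportional to
$$w_i\,\frac{\sinh d(z,x_i)}{d(z,x_i)\cosh d(o,x_i)}=(1+O(r_0^2))\,w_i.$$
Smaller curvature magnitudes follow by scaling, and the flat case is immediate. By Jensen's inequality, $f_0$ and $\max\{g_0,0\}$ agree, up to a factor $1+O(r_0^2)$, with their largest convex $2$-Lipschitz minorants in the chart. Taking $P_0\ge CP_1$, one application of (1) to these minorants replaces the iteration. ∎

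### C. A Curvature-Independent Potential

From now on, $X\lesssim X'$ means $X\le P^{O(1)}X'$, and $\mathrm{poly}$ stands for $(P\zeta)^{O(1)}$. Set
$$\eta=(P\zeta)^{-C_1},\qquad\tau=84m\eta^2.$$
No hidden exponent in this subsection or the next depends on $C_1$. We choose $C_1$ so that $\mathrm{poly}\cdot\sqrt\eta\le1$ in each of the finitely many places where this is used. We then choose $T_0$ so that $\delta\le\eta^6$.

Let $\omega$ be the normalized volume on the g-convex set $\{x:d(x,\mathcal X)\le1\}$. For a finitely supported law $\mu$ on $\mathcal X$, with Shannon entropy $\mathrm{Ent}(\mu)$, define
$$V_\mu=\sum_y\mu(y)\psi_y,\qquad\Phi(\mu)=-\tau\log\int e^{-V_\mu/\tau}d\omega,\qquad\Psi(\mu)=\zeta^2\sigma^2\,\mathrm{Ent}(\mu)+\Phi(\mu).$$
The function $\Phi$ is a smoothed Fréchet variance. It is concave, and $0\le\Phi\le2\zeta^2$, which is twice the squared diameter bound. The next lemma shows that $\Phi$ decreases when an observation helps to choose between two near-minimizers of $V_\mu$.

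**Lemma III.3.** Let $Y\sim\mu$, and let $\mu_O$ be its posterior given an observation $O$. Suppose $\Phi(\mu)-\mathbb E\Phi(\mu_O)\le\Gamma$. Let $z_\pm\in\mathcal X$ satisfy $V_\mu(z_\pm)\le\min V_\mu+\tau$, and let $S(O)$ be a scalar statistic with mean zero. Then, for $0<\theta\le1/(15\|S\|_\infty)$,
$$\big|\mathbb E\big[S\,(\psi_Y(z_+)-\psi_Y(z_-))\big]\big|\le Cm\Big(\frac\Gamma\theta+\tau\theta\,\mathbb ES^2+\zeta\tau\,\mathbb E\big|\mathbb E[S\mid Y]\big|\Big).$$

*Proof.* Let $\nu\propto e^{-V_\mu/\tau}\omega$ be a probability measure, and put $t=1/(2m)$. For $z\in\{z_+,z_-\}$, let $\nu_z$ be the image of $\nu$ under the map $x\mapsto x'$ that moves $x$ a fraction $t$ of the way to $z$. Write $r=d(x,z)$.

Strong convexity gives $V_\mu(x)-V_\mu(z)\ge r^2/4-2\tau$, so $V_\mu(x)-V_\mu(x')\ge t(r^2/4-2\tau)$. By Lemma II.3(4), the Jacobian is at least $\frac12e^{-r/2}$. Since $m\tau\le1$,
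$$\frac{d\nu_z}{d\nu}(x')\le2\exp\Big(\frac r2+1-\frac{r^2}{8m\tau}\Big)\le15\exp\Big(-\frac{r^2}{16m\tau}\Big).$$
Thus $\nu_z\le15\nu$. The reciprocal of the left side has mean at most $1$ under $x\sim\nu$, so Jensen's inequality gives $\int r^2d\nu\le44m\tau$. The Hessian of $\psi_y$ is at most $3\zeta$ on the support of $\omega$. Hence
$$\int\psi_y\,d(\nu_{z_+}-\nu_{z_-})=t\big[\psi_y(z_+)-\psi_y(z_-)+e(y)\big],\qquad|e(y)|\le Cm\zeta\tau.\tag{7}$$

For either sign, $\nu'=\nu\pm\theta S(\nu_{z_+}-\nu_{z_-})$ is a probability measure with $\mathrm{KL}(\nu'\|\nu)\le225\theta^2S^2$. The Gibbs variational principle gives
$$\Phi(\mu_O)-\Phi(\mu)\le\int(V_{\mu_O}-V_\mu)\,d\nu'+\tau\,\mathrm{KL}(\nu'\|\nu).$$
Take expectations, using $\mathbb EV_{\mu_O}=V_\mu$, $\mathbb ES=0$ and (7). We obtain
$$-\Gamma\le\pm\theta t\,\mathbb E\big[S\,(\psi_Y(z_+)-\psi_Y(z_-)+e(Y))\big]+225\tau\theta^2\,\mathbb ES^2.$$
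Choosing the sign proves the claim. ∎

### D. Regret and Information in One Block

Let the comparator $Y$ and the losses $\ell_1,\dots,\ell_N$ of a block have a known, finitely supported joint law. Let $\mu$ be the law of $Y$, and put
$$f^y=\mathbb E[f\mid Y=y],\qquad\bar f=\mathbb Ef,\qquad o\in\arg\min_{\mathcal X}\bar f,\qquad\varepsilon=\mathbb E[f(o)-f(Y)].$$
The *gain* of a probe with outcome $O$ is
$$\Psi(\mu)-\mathbb E\Psi(\mu_O)=\zeta^2\sigma^2I(Y;O)+\big[\Phi(\mu)-\mathbb E\Phi(\mu_O)\big].$$
Both terms are nonnegative. Norms of functions of $y$ are taken with respect to $\mu$.

**Lemma III.4.** If $\varepsilon\ge1/T$, some randomized probe has expected charge at most $2\varepsilon$ and a gain $\Gamma$ with
$$\varepsilon\le P^{O(1)}\sqrt\Gamma+2\eta^{-8}\Gamma.$$

*Proof.* Let $\Gamma>0$ be any upper bound on the gains of all randomized probes of expected charge at most $2\varepsilon$. We assume $\Gamma\le\eta^8\varepsilon$ and prove $\varepsilon\lesssim\sqrt\Gamma$. A probe attaining half the supremum of the gains then satisfies the lemma.

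Put $\iota=\Gamma/(\zeta\sigma)^2\le\Gamma$. Suppose a probe has expected charge at most $\varepsilon+h$, where $h\ge\varepsilon$. We may run it with probability $\varepsilon/h$ and play $o$ otherwise. Its outcome therefore satisfies
$$I(Y;O)\le h\iota/\varepsilon.\tag{8}$$

*Step 1: Measuring the common fluctuation.* Let
$$\mathcal K=\{x\in\mathcal X\cap\mathbb B(o,1):\bar f(x)\le\bar f(o)+\varepsilon\}.$$
Choose $x_1,\dots,x_m\in\mathcal K$ so that every $x\in\mathcal K$ has $\mathrm{Log}_ox=\sum_k\alpha_k\mathrm{Log}_ox_k$ with $|\alpha_k|\le1$. Such points are obtained by maximizing a determinant in the span of $\mathrm{Log}_o\mathcal K$ and padding with $o$ [16]. Define
$$\xi(\ell)=\big(\ell(x_k)-\ell(o)\big)_{k=1}^m,\qquad\Sigma=\mathrm{Cov}\,\xi(f)+\sigma^2\mathrm{Id},\qquad S(\ell)=\Sigma^{-1/2}\big(\xi(\ell)-\xi(\bar f)\big).$$
Then $\mathbb E|S(f)|^2\le m$, and $|S(\ell_j)|\le2\sqrt m/\sigma\le A:=2\sqrt{m\zeta}$.

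Call the linear probe at $(o,x_1,\dots,x_m,o)$ the *basic probe*. Its expected charge is at most $2\varepsilon$. By (3), it gives an unbiased estimate $\hat S$ of $S(f)$ with $\mathbb E\hat S=0$, $\mathbb E|\hat S|^2\lesssim1$ and $|\hat S|\le\mathrm{poly}$. By (2) and (8),
$$\lambda(y):=\mathbb E[\hat S\mid y]=\Sigma^{-1/2}\xi(f^y-\bar f)\quad\text{satisfies}\quad\|\lambda\|_2\le\mathrm{poly}\sqrt\iota.\tag{9}$$

For uniformly drawn distinct indices $J,J'$, define the $\mathbb R^m$-valued functions
$$u^y=\mathbb E[S(\ell_{J'})\,\ell_J\mid Y=y],\qquad\bar u=\mathbb Eu^Y.$$
Whenever $|v|\le1/A$, the weight $1+\langle v,S(\ell_{J'})\rangle$ lies in $[0,2]$. Therefore
$$f^y+\langle v,u^y\rangle\ \text{ is g-convex and $2$-Lipschitz.}\tag{10}$$
The average of $S(\ell_{J'})\ell_J$ over distinct pairs equals $S(f)f+\frac1{N-1}\big(S(f)f-\frac1N\sum_jS(\ell_j)\ell_j\big)$. Since $\sigma^2\ge1/N$, it follows that
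$$u^y=\mathbb E[S(f)f\mid y]+w^y,\qquad\mathrm{Lip}(w^y)\le8\sqrt m\min\{1,\sigma\}.\tag{11}$$
In particular, $\bar u$ is $9\sqrt m$-Lipschitz.

By (8), every pair probe has $I(Y;O)\le\zeta\eta^8$. Apply (2) to its statistics $b_J$ and $b_Jb_{J'}$, with $x'\in\{o,x_1,\dots,x_m\}$. Taking linear combinations gives
$$\|f^Y(x)-\bar f(x)\|_2+\|u^Y(x)-\bar u(x)\|_2\le\mathrm{poly}\cdot\eta^4\qquad\text{for all }x\in\mathcal X.\tag{12}$$

*Step 2: At the comparator, $u$ is nearly a difference of squared distances.* Let $z\in\mathcal X$ minimize $V_\mu$, and fix a coordinate $k$. Consider
$$q^y_\pm=Af^y\pm u^y_k+\psi_z/\eta.$$
By (10), these functions are $\eta^{-1}$-strongly g-convex. They are also $\eta^{-2}$-Lipschitz on $\mathcal X$. Let $z_\pm$ minimize $\bar q_\pm=\mathbb Eq^Y_\pm$ on $\mathcal X$, and put $\gamma_\pm(y)=q^y_\pm(z_\pm)-\min q^y_\pm$. Lemma III.2, together with (12) and $\delta\eta^{-2}\le\eta^4$, gives $\mathbb E\gamma_\pm(Y)\le\mathrm{poly}\cdot\eta^4$.

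The minimizer of $q^y_\pm$ is within $\sqrt{2\eta\gamma_\pm(y)}$ of $z_\pm$. Quadratic growth from that minimizer yields
$$q^y_\pm(y)\ge\bar q_\pm(z_\pm)+\psi_y(z_\pm)/\eta-e_\pm(y),$$
where
$$e_\pm(y)=\gamma_\pm(y)+\zeta\sqrt{2\gamma_\pm(y)/\eta}+|q^y_\pm(z_\pm)-\bar q_\pm(z_\pm)|.$$
Thus $\|e_\pm\|_1\le\mathrm{poly}\cdot\eta^{3/2}\le\eta$. The Lipschitz bound on $\bar u$ gives $\bar q_\pm(z_\pm)\ge A\bar f(o)\pm\bar u_k(z)-41m\eta$. Consequently, the quantities
$$r_\pm(y)=A\big(f^y(y)-\bar f(o)\big)\pm\big(u^y_k(y)-\bar u_k(z)\big)-\frac{\psi_y(z_\pm)-\psi_y(z)}\eta+41m\eta+e_\pm(y)$$
are nonnegative. Add them and take expectations, using $\mathbb Ef^Y(Y)=\bar f(o)-\varepsilon$:
$$\mathbb Er_++\mathbb Er_-+2A\varepsilon+\frac{V_\mu(z_+)-V_\mu(z)}\eta+\frac{V_\mu(z_-)-V_\mu(z)}\eta\le84m\eta.$$
Every term on the left is nonnegative. Hence
$$\varepsilon\le42m\eta,\qquad V_\mu(z_\pm)\le\min V_\mu+\tau,\qquad\|r_\pm\|_1\le84m\eta.\tag{13}$$

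Now subtract $r_-$ from $r_+$, and use (12) at $o$. This gives
$$u^y_k(y)-u^y_k(o)=\bar u_k(z)-\bar u_k(o)+\frac{\psi_y(z_+)-\psi_y(z_-)}{2\eta}+\rho(y),\qquad\|\rho\|_1\le\mathrm{poly}\cdot\eta.\tag{14}$$
By (13), $d(z_\pm,z)\le\sqrt{2\tau}$. So every other term in (14) is bounded by $\mathrm{poly}$, and therefore so is $\rho$. It follows that $\|\rho\|_2\le\mathrm{poly}\sqrt\eta$.

*Step 3: Charging the common fluctuation to $\Phi$.* Multiply (14) by $\lambda_k(y)$ and average over $y$. The constant term vanishes, because $\mathbb E\lambda(Y)=0$. By (9), the term $\rho$ contributes at most $\sqrt\Gamma$.

For the remaining term, apply Lemma III.3 to the basic probe, with $S=\hat S_k$ and $\theta=\sqrt{\Gamma/\tau}$. This choice is allowed because $\theta\le\eta^3\sqrt\zeta$. The contribution is at most $P^{O(1)}\sqrt{\Gamma\tau}/\eta+\mathrm{poly}\cdot\eta\sqrt\Gamma$. Summing over $k$, we obtain
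$$\big|\mathbb E\langle\lambda(Y),\,u^Y(Y)-u^Y(o)\rangle\big|\lesssim\sqrt\Gamma.\tag{15}$$
No power of $\zeta$ appears in this bound.

*Step 4: Removing the common fluctuation.* Let $H_y$ refer to the basic probe, and call $y$ *typical* if $H_y\le\eta$. The atypical points have probability at most $\iota/\eta^2\le\eta^6\varepsilon$.

For typical $y$, applying (2) to $|\hat S|^2$ gives $\mathbb E[|\hat S|^2\mid y]\lesssim1$. Applying (2) to $\hat S$, and using (11), we then get
$$|\lambda(y)|\lesssim H_y,\qquad|\lambda(y)|\le1/A,\qquad\mathrm{Lip}(u^y)\lesssim1.\tag{16}$$
Define
$$g^y=f^y-\langle\lambda(y),u^y\rangle\quad\text{for typical }y,\qquad g^y=\bar f\quad\text{otherwise.}$$
By (10), each $g^y$ is g-convex and $2$-Lipschitz. Bounding $\min g^y$ by $g^y(y)$ for typical $y$ and using (15), we find
$$\mathbb E[g^Y(o)-\min g^Y]\ge\varepsilon-P^{O(1)}\sqrt\Gamma-\mathrm{poly}\cdot\eta^6\varepsilon.$$
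If the right side is below $\varepsilon/2$, then $\varepsilon\lesssim\sqrt\Gamma$ and we are done.

Otherwise, apply Lemma III.2 to $\bar f$ and $g^Y$. It gives $x,a,p$ and $\mathsf D$ as in (6), with $\varepsilon/\zeta\lesssim pa$. Put $h=\mathsf D(\bar f)$, and call the linear probe at $(o,x_1,\dots,x_m,x)$ the *test probe*. Its expected charge is at most $\varepsilon+\max\{h,\varepsilon\}$.

*Step 5: The case $h>\varepsilon$.* By (3), the test probe estimates $\mathsf D(f)$ with second moment $\lesssim1+\sigma^2$, whatever the losses are. So (2) and (8) give $\|\mathsf D(f^Y-\bar f)\|_2^2\lesssim(1+\sigma^2)h\iota/\varepsilon$. By (16), the same bound holds for $\mathsf D(g^Y-\bar f)$. Comparing with (6),
$$\frac{\varepsilon h}\zeta\lesssim p(a+h)^2\lesssim\frac{(1+\sigma^2)\,h\Gamma}{\varepsilon\zeta^2\sigma^2}\le\frac{2h\Gamma}{\varepsilon\zeta}.$$
The last step uses $\sigma^2\ge1/\zeta$. Hence $\varepsilon\lesssim\sqrt\Gamma$.

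*Step 6: The case $h\le\varepsilon$.* Now $x\in\mathcal K$, so $\mathrm{Log}_ox=\sum_k\alpha_k\mathrm{Log}_ox_k$ with $|\alpha_k|\le1$. Define the residual
$$\mathsf R(\ell)=\mathsf D(\ell)-\langle\alpha,\xi(\ell)\rangle.$$
We first show that it is small.

Extend each possible loss $\ell$ to $\mathcal M$ by $\min_{x'\in\mathcal X}[\ell(x')+d(x',\cdot)]+d(\cdot,\mathcal X)$. These extensions are g-convex, and their mean is minimized over $\mathcal M$ at $o$. By Lemma II.3(5), they have subgradients $v(\ell)$ at $o$ with $\mathbb Ev(\ell_J)=0$. For $x'\in\mathcal K$, the gap
$$\ell_J(x')-\ell_J(o)-\langle v(\ell_J),\mathrm{Log}_ox'\rangle$$
is then nonnegative, with mean at most $\varepsilon$. The residual $\mathsf R(\ell_J)$ is a combination of $m+1$ such gaps, with coefficients in $[-1,1]$. Also $|\mathsf R(\ell_J)|\le m+1$. By (13),
$$\mathbb E\,\mathsf R(f)^2\le\mathbb E\,\mathsf R(\ell_J)^2\le(m+1)^2\varepsilon\le\mathrm{poly}\cdot\eta.\tag{17}$$

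For typical $y$, write
$$\mathsf D(g^y-\bar f)=\mathsf R(f^y-\bar f)-\langle\lambda(y),\mathsf R(u^y)\rangle+\langle\alpha,\xi(g^y-\bar f)\rangle.$$
We show that each term has $L^1$ norm $\lesssim\sigma\sqrt\iota$ on the typical set.

- By (3) and (17), the test probe estimates $\mathsf R(f)$ with second moment $\lesssim\sigma^2$. The bound on the first term follows from (2), (8) and Cauchy–Schwarz.
- By (17), $\|\mathsf R(u^Y)\|_2\le\mathrm{poly}\sqrt\eta$. Together with (9), this bounds the second term.
- We have $\xi(f^y-\bar f)=\Sigma^{1/2}\lambda(y)$ and $\mathbb E[\xi(f)S(f)^\top]=\Sigma^{1/2}-\sigma^2\Sigma^{-1/2}$. With $\bar w=\mathbb Ew^Y$, (11) gives
$$\xi(g^y-\bar f)=\sigma^2\Sigma^{-1/2}\lambda(y)-\xi(\langle\lambda(y),\bar w\rangle)-\xi(\langle\lambda(y),u^y-\bar u\rangle).$$
The first two summands have size $\lesssim\sigma|\lambda(y)|\lesssim\sigma H_y$. By (9) and (12), the last has $L^1$ norm at most $\mathrm{poly}\cdot\eta^4\sqrt\iota$.

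For atypical $y$, we have $\mathsf D(g^y-\bar f)=0$. Comparing with (6),
$$\frac\varepsilon\zeta\lesssim\mathbb E|\mathsf D(g^Y-\bar f)|\lesssim\sigma\sqrt\iota=\frac{\sqrt\Gamma}\zeta.$$
Hence $\varepsilon\lesssim\sqrt\Gamma$ in this case too. ∎

### E. Main Results

**Theorem III.5 (Regret for g-convex losses).** Let Assumptions II.1 and II.2 hold, and let $T\ge16$. There is a probing rule for which Algorithm 1 satisfies, for every agent $i$ and every loss sequence,
$$\mathbb E\,\mathrm{Reg}_i(T)\le Q\,DL\left(\sqrt{T\Big(\Delta+\frac{\zeta^3}n\Big)}+\Delta\zeta^C\right),\qquad Q=(m\log T)^{C\log\log T}.$$
If $\mathcal M$ has constant curvature, one can take $Q=(m\log T)^C$.

*Proof.* If $T<\max\{m,\zeta,T_0\}$, the trivial bound $DLT$ suffices. Otherwise, use the normalization of Section II-B. Let $\mathcal N$ be a maximal $1/T$-separated subset of $\mathcal X$. By Lemma II.3(4), $\log|\mathcal N|\le m(\zeta+1+\log T)$. Restricting the comparator to $\mathcal N$ changes the regret by at most $1$. For laws on $\mathcal N$,
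$$0\le\Psi\le\Psi_{\max},\qquad\text{where }\Psi_{\max}\lesssim\zeta^3\sigma^2=\zeta^2(1+\zeta^3/N).$$

Consider one copy of the rule, which plays $K\le T/B$ blocks. Suppose first that the losses and a comparator $Y\in\mathcal N$ are drawn from a known, finitely supported prior. In block $k$, compute $o$ and $\varepsilon=\varepsilon_k$ under the current posterior. Play $o$ if $\varepsilon_k<1/T$, and use the probe of Lemma III.4 otherwise.

The expected gains telescope, so their sum is at most $\Psi_{\max}$. By Cauchy–Schwarz, the expected total charge is at most
$$U=1+P^{O(1)}\sqrt{K\Psi_{\max}}+4\eta^{-8}\Psi_{\max}.$$

We now remove the prior. The set of admissible loss sequences is compact in the uniform norm. Because feedback passes through randomized rounding, the expected total charge is uniformly continuous in the losses, with a modulus that does not depend on the rule. Up to an error of $1$, it therefore suffices to treat a finite set $\Omega$ of pairs consisting of a loss sequence and a comparator.

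The vectors of expected total charges achieved by randomized rules form a convex subset of $\mathbb R^\Omega$. For every probability vector on $\Omega$, this set contains a vector with average at most $U$. By the separating hyperplane theorem, it contains a vector all of whose entries are at most $U+1$. The corresponding rule has expected total charge at most $U+2$ against every loss sequence and every $y\in\mathcal N$.

Adding the two copies and the two arbitrarily played blocks gives $\mathbb E\,\mathrm{Reg}_i(T)\le2B(U+2)+2B\zeta+1$. Finally,
$$B\sqrt{K\Psi_{\max}}\lesssim\zeta\sqrt{T(B+\zeta^3/n)},\qquad\eta^{-8}\Psi_{\max}\le(P\zeta)^{8C_1+O(1)}.$$
Multiplying by $DL/\zeta$ undoes the normalization. ∎

**Remark III.6.** If $n\Delta\ge\zeta^3$ and $T\ge\Delta\zeta^{2C}$, the regret is at most $3Q\,DL\sqrt{\Delta T}$, which contains no curvature. Suppose the graph carries a gossip matrix with spectral gap $1-\sigma_2(W)$, as in [3]. The standard Chebyshev bound gives $\Delta=O(\log(2n)/\sqrt{1-\sigma_2(W)})$. The dependence on the gap is then $(1-\sigma_2(W))^{-1/4}$, the same as [8] obtains from entire loss functions.

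## IV. Lower Bounds

**Theorem IV.1 (Regret for h-convex losses).** Let $\mathcal X$ be a ball of diameter $D$ in hyperbolic space of curvature $-\kappa$ and dimension $m\ge2$. Let $T\ge\max\{2,\Delta,\zeta^3\}$. For every connected graph and every algorithm, even with unbounded messages and shared randomness, there are h-convex losses satisfying Assumption II.2 such that
$$\max_i\mathbb E\,\mathrm{Reg}_i(T)\ge c\,DL\left(\sqrt{\Delta T}+\frac1{\log^2T}\sqrt{\frac{\zeta^3T}n}\right).$$

*Proof.* It suffices to prove each term separately, for random losses.

*The network term.* This is the usual delay argument [17]. If $n>1$, take two agents at distance $\Delta$. One of them, say $i$, is at distance at least $\Delta/2$ from at least half of the agents, which we call distant. If $n=1$, call the only agent distant.

Let $z_\pm$ be the endpoints of a diameter of $\mathcal X$. Cut time into intervals of $\lceil\Delta/2\rceil$ rounds, and draw an independent sign $s$ for each interval. The distant agents receive $L\,d(\cdot,z_s)$, and the others receive $0$.

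The decisions of agent $i$ in an interval are independent of its sign, so their expected distance to $z_s$ is at least $D/2$. By Khintchine's inequality, the better of $z_\pm$ has expected total distance at most $DT/2-cD\sqrt{\Delta T}$. This proves the first term.

*The curvature term.* If $n\ge\zeta^3$ or $\zeta\le C\log T$, the first term dominates up to a constant. So assume neither holds. Scale so that the curvature is $-1$ and $L=1$. The diameter becomes $R\in[\zeta-1,\zeta]$. In this proof, put
$$N=nT\le T^2,\qquad b=(20N)^3,\qquad J=\Big\lfloor\frac R{16\log b}\Big\rfloor\ge1,$$
$$v^2=\frac{R^2}{40\log(2N)},\qquad a=\frac{c\,R^{3/2}}{\sqrt N\log^2T}\le\frac12.$$

Use polar coordinates $x=(r,e_x)$ about the center of $\mathcal X$. Let $Y=(R/2,e)$, with $e$ uniform on a fixed great circle. The losses are
$$f_{i,t}=a\,d(\cdot,Y)+w_{i,t},$$
where the constants $w_{i,t}$ are independent centered Gaussians of variance $v^2$. Replace any $w_{i,t}$ exceeding $R/2$ in absolute value by $0$. This enforces Assumption II.2 and changes the run with probability at most $1/16$. We analyze the Gaussian run, allowing each of the $N$ evaluations to depend on all earlier ones.

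The law of cosines reads
$$\cosh d(x,Y)=\cosh(R/2-r)+\tfrac12\sinh r\,\sinh(R/2)\,|e_x-e|^2.$$
Thus $d(x,Y)=\mathcal D_r(\log|e_x-e|)$, and differentiation shows that $\mathcal D_r$ is $2$-Lipschitz. Moreover, $|e_x-e|\ge\exp(-R/8)$ implies $d(x,Y)\ge R/4$. For $r\le R/4$ this is the triangle inequality. For $r>R/4$ it follows from the display, because $R$ is large.

Split the evaluations into $J$ consecutive groups of size at most $2N/J$. Call an evaluation in group $j$ a *hit* if $|e_x-e|\le b^{-2j}$. Let $E_j$ be the event that the first hit occurs in group $j$.

To bound $\mathbb P(E_j)$, partition the circle into equal arcs of length between $b^{1-2j}/2$ and $b^{1-2j}$. Let $e_0$ be the midpoint of the arc containing $e$. Define a reference law $\mathbb Q$ by changing the mean of the feedback at $x$ to
$$a\,\mathcal D_r\big(\log\max\{|e_x-e_0|,\,b^{1-2j}\}\big).$$
Under $\mathbb Q$, the queries are independent of $e$ given its arc. Hence $\mathbb Q(E_j)\le7N/b$.

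Stop at the end of group $j$, or at the first hit before its feedback is revealed, whichever comes first. Until then, the two feedback means differ by at most $2a/b$ in groups before $j$, and by at most $2a\log(2b)$ in group $j$. For small $c$, the sum of their squared differences is at most
$$4a^2\Big(\frac N{b^2}+\frac{2N}J\log^2(2b)\Big)\le v^2.$$
The stopped Gaussian likelihood ratio therefore has second moment at most $\exp(1)<3$ under $\mathbb Q$. By Cauchy–Schwarz, $\mathbb P(E_j)\le\sqrt{21N/b}$. Since $J\le N$, a hit occurs with probability at most $1/10$.

We have $b^{-2J}\ge\exp(-R/8)$. So, with probability at least $3/4$ in the truncated run, every decision of every agent is at distance at least $R/4$ from $Y$. The regret of agent $i$ is $a\sum_td(x_{i,t},Y)\ge0$, so its expectation is at least $3aRT/16$. Substituting $a$ and undoing the scaling proves the second term. ∎

## V. Conclusions

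Under one-point feedback, and for horizons $T\ge\Delta\zeta^{O(1)}$, the minimax regret of decentralized online optimization on Hadamard manifolds is $DL\sqrt{T(\Delta+\zeta^3/n)}$, up to a factor depending only on the dimension and the horizon. H-convexity does not improve this rate. Collaboration does, and it removes curvature from the leading term once $n\Delta$ reaches $\zeta^3$.

The result has three limitations. The probing rule comes from minimax duality and is not claimed to be computationally efficient. The factor $Q$ is polynomial for constant curvature, but only quasi-polynomial in general. The exponent in the additive term $\Delta\zeta^C$ has not been optimized.
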